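\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ropt}{r^{\mathrm{opt}}}
\newcommand{\qedbox}{\hfill\ensuremath{\Box}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Which Objectives of a Product-Form Network\\ Have Local Gradients?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which performance objectives of a product-form network admit a distributed gradient algorithm. If each agent passively measures its own activity, then, apart from degenerate networks, the objective must be a log-likelihood function plus separable costs. Among connected random-access networks the only exceptions are complete graphs and stars. Measuring an entire neighborhood of any fixed radius adds only costs that do not involve the stationary distribution. If the agents may also perturb their own parameters and measure the linear response, the admissible objectives are exactly a log-likelihood function plus a sum of individual performance measures, and one perturbation achieves as much as any finite number. For this class we give an online algorithm without message passing that converges with probability one. For strongly convex objectives its mean squared error at time $t$ is $O(\ln^2 t/t)$, which is optimal up to the logarithms.
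\end{abstract}

\section{Introduction}

In loss networks and wireless random-access (CSMA) networks, the stationary distribution has a product form in which each parameter belongs to one agent \cite{Kelly91,JW10}. A traffic class sets its offered load, and a transmitter sets its back-off rate. Each agent can readily measure its own activity, but every parameter affects the performance of the whole network.

Sanders, Borst and van Leeuwaarden \cite{SBL12} optimize such networks by writing the gradient of the objective in terms of the stationary distribution and substituting measured time fractions. Their method has two attractions: it allows general objectives, and it can be distributed when the gradient involves only locally observable quantities. Yet their one example with several agents is the log-likelihood function, which also underlies the algorithm of Jiang and Walrand \cite{JW10}. This raises a question that, to our knowledge, has not been considered: \emph{for which objectives can each agent obtain its component of the gradient from local measurements?}

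We show that the log-likelihood function is essentially the only one. An agent may observe the joint state of all agents within any fixed distance, and know their parameters. If the resulting update rule is a gradient in every network, then all these measurements enter only through a constant multiple of the agent's own mean activity. In particular, the gradient of the total throughput is out of reach.

The answer changes if the agents may experiment. In a product-form network, the effect of agent $i$ on agent $j$ equals the effect of $j$ on $i$. If every agent shifts its parameter in proportion to its own marginal cost, then the change that agent $i$ sees in its own activity is its marginal effect on the total cost. We prove that sums of individual costs are exactly what can be gained from linear responses, and we turn this into an online algorithm. It needs a common schedule, but no messages and no knowledge of the topology.

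The reciprocity used here is known. It is the basis of implicit differentiation by perturbation \cite{Domke10} and of equilibrium propagation \cite{SB17}, and Laborieux and Zenke \cite{LZ22} remove the finite-difference bias of the latter with complex-valued oscillating perturbations. Transition rates must be real, so we use an interpolation formula of M.~Riesz \cite{Riesz14} instead. Our contributions are the characterizations, which show when perturbation is necessary and where its power ends, and the online guarantees. The passive characterization is similar in spirit to Bernardo's theorem that the logarithmic score is the only smooth local proper scoring rule \cite{Bernardo79}, although locality has a different meaning there.

Existing methods for such networks either restrict the objective or share information. The algorithms in \cite{JW10,JSSW10,SBL12b} attain prescribed mean activities or maximize a utility up to an entropy term. They do so through a log-likelihood function with separable costs. Kelly's decentralized scheme \cite{Kelly88} exchanges implied costs that are based on a fixed-point approximation. The estimator of Comte et al.\ \cite{CJSS25} extends the approach of \cite{SBL12} to nonconvex objectives and uses the total reward. Distributed zeroth-order methods observe the global objective \cite{Walrand20} or communicate local costs \cite{TRL20}. The learning rule of Marden, Young and Pao \cite{MYP14} needs no messages, but it concerns finite action sets and stochastic stability in a small-noise limit.

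In \S\ref{sec:alg} we define the local rules and the algorithm and state the results, which \S\ref{sec:ex} applies to three scenarios. We prove the characterizations in \S\ref{sec:char} and the convergence result in \S\ref{sec:conv}.

\section{Algorithm description}\label{sec:alg}

\subsection{Gradient scheme}

Let $\{X(t)\}_{t\ge0}$ be an irreducible Markov process on a finite set $\Omega$. Its rates depend continuously on $r\in\real^d$, and its stationary distribution is
\begin{equation}
\pi(r)=\exp(Ar+b)/Z(r),
\end{equation}
where $A\in\real^{|\Omega|\times d}$, $b\in\real^{|\Omega|}$ and $Z(r)$ normalizes. Agent $i$ controls $r_i$ and observes its activity $A_i(X(t))$, where $A_i(x)=A_{x,i}$. We write $\partial_j=\partial/\partial r_j$, and we let $\theta_i=\E_\pi A_i$ and $C_{ij}=\Cov_\pi(A_i,A_j)$. For every function $f$ on $\Omega$,
\begin{equation}\label{eq:cov}
\partial_j\E_\pi f=\Cov_\pi(f,A_j).
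\end{equation}
Also $\theta_i=\partial_i\ln Z$ and $C_{ij}=\partial_i\partial_j\ln Z$. These functions are real-analytic in $r$.

In a \emph{loss network}, a call of class $i$ needs a given number of units on each link, and $\Omega$ consists of the vectors $x\in\mathbb{N}^d$ that respect the link capacities. Here $A_i(x)=x_i$ and $\pi_x\propto\prod_i\rho_i^{x_i}/x_i!$, with loads $\rho_i=e^{r_i}$. Two classes are neighbors if they share a link. A \emph{CSMA network} on a conflict graph is the special case with one unit link for each node and each edge, so that $\Omega$ consists of the independent sets.

Two families of objectives will appear. The first is
\begin{equation}\label{eq:ll}
u(r)=\kappa\ln Z(r)+\sum_i c_i(r_i),
\end{equation}
with $\kappa\in\real$. These are the log-likelihood functions $-\sum_x\alpha_x\ln\pi_x(r)$ of \cite{SBL12} with separable costs added. The second is
\begin{equation}\label{eq:add}
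u(r)=\kappa\ln Z(r)+\sum_i U_i(\theta_i(r),r_i).
\end{equation}
Since $C$ is symmetric, the gradient of \eqref{eq:add} is
\begin{equation}\label{eq:grad}
\partial_iu=\kappa\theta_i+\partial_rU_i+(Cw)_i,\qquad w_j=\partial_\theta U_j(\theta_j,r_j).
\end{equation}

\subsection{Local gradient rules}

A \emph{rule} specifies the quantity $g_i$ that agent $i$ uses as its gradient component. It is \emph{conservative} in a given network if $g=\nabla u$ for some function $u$ of $r$. All functions that define a rule are assumed to be continuously differentiable. We consider three kinds of rules.

\emph{1) Passive rules.} Here $g_i=g_i(\theta_i,r_i)$. The functions $g_i$ may be tailored to the network.

\emph{2) Radius-$k$ rules.} In a loss network, let $N_i$ be the set of classes within distance $k$ of $i$. The \emph{view} of $i$ consists of $N_i$, rooted at $i$, together with the labels of these classes, their link requirements and the capacities of the links they use. Labels are arbitrary and may repeat; they can encode weights or cost functions. The rule assigns to each view a function $g_i(\pi_{N_i},r_{N_i})$, where $\pi_{N_i}$ is the joint stationary law of the classes in $N_i$. This is the gradient of \cite{SBL12} restricted to a neighborhood.

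\emph{3) Probing rules.} In a \emph{probe}, each agent chooses a number $w_i$, and agent $i$ then reads
\[
\frac{d}{d\varepsilon}\,\theta_i(r+\varepsilon w)\Big|_{\varepsilon=0}=(Cw)_i .
\]
A probing rule makes a fixed finite number of probes. Each choice $w_i$, and the output $g_i$, is a function of $r_i$, $\theta_i$ and the earlier readings of agent $i$. By \eqref{eq:grad}, one probe yields the gradient of \eqref{eq:add}.

\subsection{Online gradient algorithm}

We now implement that probe with finite measurements, in order to minimize \eqref{eq:add} over a compact box $\cR$. Let each $U_i$ be three times continuously differentiable on $[\min A_i,\max A_i]\times\cR_i$. Fix step sizes $a^{[n]}>0$, lengths $T^{[n]}\ge1$ and an amplitude $\varepsilon>0$. Period $n$ lasts $2T^{[n]}$ and ends at time $t^{[n]}$. Within it we write $T=T^{[n]}$ and $r=R^{[n-1]}$, and we set $m=m^{[n]}=\lceil1+\ln T\rceil$ and
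\[
\varphi_l=\frac{(2l-1)\pi}{2m},\quad p_l=\frac1{4m^2\sin^2(\varphi_l/2)},\quad l=1,\dots,2m.
\]
The $p_l$ sum to one. Agent $i$ proceeds as follows.
\begin{enumerate}
\item It uses $r_i$ for a time $T$, records its average activity $\hat\theta_i$, and sets $\hat w_i=\partial_\theta U_i(\hat\theta_i,r_i)$.
\item For $l=1,\dots,2m$, it uses $r_i+\varepsilon\hat w_i\sin\varphi_l$ for a time $p_lT$ and records its average activity $\hat\theta_{i,l}$.
\item It computes
\begin{align*}
\hat y_i&=\frac m\varepsilon\sum_{l=1}^{2m}(-1)^{l+1}p_l\hat\theta_{i,l},\\
\hat G_i^{[n]}&=\kappa\hat\theta_i+\partial_rU_i(\hat\theta_i,r_i)+\hat y_i .
\end{align*}
\end{enumerate}
With $[\,\cdot\,]^\cR$ denoting truncation to $\cR$, the update is
\begin{equation}\label{eq:alg}
R^{[n]}=\bigl[R^{[n-1]}-a^{[n]}\hat G^{[n]}\bigr]^\cR,\qquad R^{[0]}\in\cR .
\end{equation}
The process is never restarted, and step 2 may take the parameters slightly outside $\cR$.

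\subsection{Main results}

In Theorems \ref{thm:passive}--\ref{thm:probe}, the functions $c_i$, $c_S$, $F$ and $U_i$ are twice continuously differentiable.

\begin{theorem}\label{thm:passive}
Fix a product-form network, and let $r$ range over an open box.

\textnormal{(i)} Suppose that the pairs with $C_{ij}\not\equiv0$ form a connected graph, and that
\begin{equation}\label{eq:tetrad}
C_{ij}C_{pq}-C_{iq}C_{pj}\not\equiv0
\end{equation}
for some distinct $i,j,p,q$. Then $\nabla u$ is given by a passive rule if and only if $u$ has the form \eqref{eq:ll}.

\textnormal{(ii)} A CSMA network on a connected graph with $d\ge3$ nodes satisfies these assumptions unless the graph is complete or a star. In those two cases, $\nabla u$ is given by a passive rule if and only if $u=F(s)+\sum_ic_i(r_i)$. Here $s=\sum_i\rho_i$ for the complete graph, and $s$ is the mean activity of the center for the star.
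\end{theorem}

With $d=2$ conflicting nodes, $(\theta_i,r_i)$ determines $r$, so there is no restriction. The next result shows that larger observation windows in space do not help.

\begin{theorem}\label{thm:radius}
Let $k\ge0$, and let $r$ range over $\real^d$.

\textnormal{(i)} Suppose that a radius-$k$ rule is conservative in all CSMA networks, or in all loss networks. Then there is one constant $\kappa$ such that, in each of these networks, the rule is the gradient of
\begin{equation}\label{eq:radius}
u(r)=\kappa\ln Z(r)+\sum_Sc_S(r_S),
\end{equation}
where $S$ runs over the sets of classes at pairwise distance at most $k$.

\textnormal{(ii)} Fix a CSMA network on a tree. If each $\partial_iu$ is a continuously differentiable function of $(\pi_{N_i},r_{N_i})$, then \eqref{eq:radius} holds with sets $S$ at pairwise distance at most $2k+2$.
\end{theorem}

Conversely, if the sets in \eqref{eq:radius} are as in (i), then $\partial_iu$ equals $\kappa\theta_i$ plus a function of $r_{N_i}$. Part (ii) does not extend to all graphs, as we show in \S\ref{sec:ring}.

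\begin{theorem}\label{thm:probe}
Let $d\ge4$, $\Omega=\{0,1\}^d$ and $A_i(x)=x_i$. A probing rule is conservative for every $b$ if and only if it outputs \eqref{eq:grad} for some $\kappa$ and $U_1,\dots,U_d$ that do not depend on $b$.
\end{theorem}

Formula \eqref{eq:grad} is valid in every product-form network. Thus the probing rules that work in all product-form networks compute the gradients of \eqref{eq:add} and nothing else, already when tested on binary activities.

For the online algorithm, choose $\delta>0$ and $M\ge1$ such that $M$ bounds $|\kappa|$, the $|A_{x,i}|$ and the partial derivatives of the $U_i$ of orders one to three, and such that the following holds for all $i$.
\begin{itemize}
\item[(A)] If $r\in\cR$, $z\in\mathbb{C}^d$ and $\|z\|_\infty\le\delta$, then $Z(r+z)\ne0$ and $|\theta_i(r+z)|\le M$.
\item[(B)] If $r$ is real and within sup-distance $\delta$ of $\cR$, then
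\[
\int_0^\infty\max_x\bigl|\E^r_x[A_i(X(t))]-\theta_i(r)\bigr|\,dt\le M .
\]
\end{itemize}
Such constants exist for every network, by compactness and irreducibility. We take $\varepsilon$ so small that $\varepsilon|\partial_\theta U_i|\le\delta/2$ for all $i$. A point $r\in\cR$ is called stationary if $r=[r-\nabla u(r)]^\cR$.

\begin{theorem}\label{thm:conv}
Let $u$ be given by \eqref{eq:add} and $R^{[n]}$ by \eqref{eq:alg}.

\textnormal{(i)} Suppose that $a^{[n]}\to0$, $\sum_na^{[n]}=\infty$ and
\[
\sum_na^{[n]}(m^{[n]})^2/T^{[n]}<\infty .
\]
Then, with probability one, $u(R^{[n]})$ converges and every limit point of $R^{[n]}$ is stationary. If $u$ is convex on $\cR$ with a unique minimizer $\ropt$, then $R^{[n]}\to\ropt$.

\textnormal{(ii)} Suppose that $u$ is $\alpha$-strongly convex on $\cR$, and take $T^{[n]}=n^2$ and $a^{[n]}=a/n$ with $a\alpha\ge4$. Then
\[
\frac1d\,\E\|R^{[n]}-\ropt\|_2^2\le K\,\frac{\ln^2t^{[n]}}{t^{[n]}},
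\]
where $K$ depends only on $M,\delta,\varepsilon,\alpha,a$ and the longest side of $\cR$.
\end{theorem}

Part (i) covers the choice $a^{[n]}=1/n$, $T^{[n]}=n$, and it needs neither reversibility nor convexity.

The order $1/t$ in part (ii) cannot be improved by any algorithm that does not know the ambient rates. Take one node with activation rate $e^r$, deactivation rate $\mu\in\{1,1+t^{-1/2}\}$ and $u=\ln Z-r/2$, so that $\ropt=\ln\mu$. Under any control, the two path laws on $[0,t]$ have relative entropy at most $t(t^{-1/2}-\ln(1+t^{-1/2}))\le1/2$. Le Cam's two-point bound then gives a mean squared error of order at least $1/t$ for one value of $\mu$.

\section{Example applications}\label{sec:ex}

We will use one identity repeatedly. In a CSMA network on the path $1,\dots,d$ with $d\ge2$, the joint law of $(x_1,x_d)$ is the matrix
\[
\frac1Z\begin{pmatrix}1&0\\0&\rho_1\end{pmatrix}\prod_{v=2}^d\begin{pmatrix}1&\rho_v\\1&0\end{pmatrix}.
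\]
The covariance of two binary variables is the determinant of their joint law, so
\begin{equation}\label{eq:path}
C_{1d}=(-1)^{d-1}\rho_1\cdots\rho_d/Z^2 .
\end{equation}

\subsection{Throughput, cost trade-off}

Consider a CSMA network with $u=\sum_i(c_i(r_i)-\theta_i)$. On a path, \eqref{eq:path} gives
\[
\partial_1\partial_du=-\sum_l\partial_lC_{1d}=-\Bigl(d-2\sum_l\theta_l\Bigr)C_{1d},
\]
which is not a constant multiple of $C_{1d}$. By Theorem \ref{thm:radius}(ii), no radius-$k$ rule computes $\nabla u$ on a path with $2k+4$ or more nodes.

Giving up the gradient does not rescue passive rules. Let all loads equal $\rho=(\sqrt5-1)/2$. Every node of the triangle and of $K_{3,3}$ then has the same mean activity
\[
\theta=\frac{\rho}{1+3\rho}=\frac{\rho(1+\rho)^2}{2(1+\rho)^3-1}.
\]
However, $\partial_i\sum_l\theta_l$ equals $\theta(1-3\theta)\approx0.076$ in the triangle and $\theta(1+2\rho/(1+\rho)-6\theta)\approx0.101$ in $K_{3,3}$. Choose a common, sufficiently convex cost with $c'(\ln\rho)=\theta(1-3\theta)$. Any common update function of $(\theta_i,r_i)$ that rests at the optimum of the triangle then also rests at a non-stationary point of $K_{3,3}$.

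Algorithm \eqref{eq:alg} handles this objective with $\hat w_i=-1$. At moderate loads it does so at a speed that is independent of the network size, by the following lemma, proved in Appendix \ref{app:csma}.

\begin{lemma}\label{lem:csma}
Consider a CSMA network with activation rates $\rho_i$, unit deactivation rates and maximum degree $\Delta\ge1$. If $\Delta\rho_i\le\lambda<1$ on $\cR$ for all $i$, then \textnormal{(A)} and \textnormal{(B)} hold with constants that depend only on $\lambda$.
\end{lemma}

By Lemma \ref{lem:lip} below, the Hessian of $\sum_i\theta_i$ is then bounded in terms of $\lambda$ alone. Hence Theorem \ref{thm:conv}(ii) applies to all these graphs with a single constant $K$, once the costs are sufficiently convex and have uniformly bounded derivatives.

\subsection{Blocking, cost trade-off}

Consider a loss network in which class $i$ has a fixed arrival rate and controls $r_i$ through its service rate. By Little's law its blocking probability is $1-e^{-r_i}\theta_i$. With weights $v_i$, the objective
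\[
u=\sum_i\bigl(v_i(1-e^{-r_i}\theta_i)+c_i(r_i)\bigr)
\]
is a network version of the single-link example in \cite{SBL12}. It has the form \eqref{eq:add}, and the probe $\hat w_i=-v_ie^{-r_i}$ needs no estimation. By Theorem \ref{thm:conv}(i), the classes approach the stationary points of the exact objective while each observes only its own calls.

\subsection{Rings}\label{sec:ring}

Consider a CSMA network on a ring with $d\ge4$ nodes. Let $P_i$ be the $2\times2$ matrix with entries $\pi(x_{i-1}=\sigma,\,x_i=0,\,x_{i+1}=\tau)$. Removing $i$ leaves a path, so \eqref{eq:path} gives $\det P_i=(-1)^d\prod_{v\ne i}\rho_v/Z^2$. The objective $u=\rho_1\cdots\rho_d/Z^2$ therefore satisfies
\[
\partial_iu=(1-2\theta_i)u=(-1)^d\rho_i(1-2\theta_i)\det P_i ,
\]
which is a radius-one rule on a ring of any length.

Let all loads equal $\rho\to0$, and take $i,j$ at distance $\ell$ with $2\le\ell<d/2$. Then $\partial_i\partial_ju\sim\rho^d$. The leading term of $C_{ij}$ comes from the shortest path between $i$ and $j$, and has order $\rho^{\ell+1}$ by \eqref{eq:path}. Thus $\partial_i\partial_ju$ is not a constant multiple of $C_{ij}$, and the conclusion of Theorem \ref{thm:radius}(ii) fails on long rings. By Theorem \ref{thm:radius}(i), this rule has no extension that is conservative on all graphs.

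\section{Characterization proofs}\label{sec:char}

Each proof starts from the symmetry $\partial_jg_i=\partial_ig_j$ of a conservative rule. The reverse implications follow by differentiation.

\subsection{Passive rules}

\subsubsection{The general case}
Let $\partial_iu=g_i(\theta_i,r_i)$, and define the continuous functions $h_i(r)=(\partial_\theta g_i)(\theta_i(r),r_i)$. For $i\ne j$,
\[
h_iC_{ij}=\partial_i\partial_ju=h_jC_{ij}.
\]
If $C_{ij}\not\equiv0$, then it is nonzero on a dense set, so $h_i=h_j$. By connectivity, all $h_i$ equal one function $h$.

Let $D$ be the left-hand side of \eqref{eq:tetrad}. Up to sign, it is the Jacobian determinant of $(\theta_i,r_i,\theta_p,r_p)$ with respect to $(r_j,r_i,r_q,r_p)$. Near a point where $D\ne0$, the pairs $(\theta_i,r_i)$ and $(\theta_p,r_p)$ can therefore be varied independently. As $h$ is a function of either pair alone, it is constant near that point.

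On any segment that starts at such a point, the analytic function $D$ has finitely many zeros. By continuity, $h$ equals a constant $\kappa$ on the whole box. All mixed second derivatives of $u-\kappa\ln Z$ now vanish, which proves Theorem \ref{thm:passive}(i).

\subsubsection{Conflict graphs}
For an edge, $C_{ij}=-\theta_i\theta_j\ne0$, so the connectivity assumption holds. Suppose that two disjoint edges $\{i,j\}$ and $\{p,q\}$ do not span a clique, say because $i$ and $q$ are not adjacent. Let all loads equal $\rho\to0$. Then $C_{ij}C_{pq}\sim\rho^4$, while $C_{iq}=O(\rho^3)$ and $C_{pj}=O(\rho^2)$. By analyticity, \eqref{eq:tetrad} holds on every open box.

It remains to consider connected graphs in which any two disjoint edges span a clique. If there are no disjoint edges, the graph is a star or a triangle. Otherwise, take a maximal clique with at least four nodes, and suppose that an outside node $v$ is adjacent to a member $i$. Every other member lies on an edge of the clique that avoids $i$, and is thus adjacent to $v$. This contradicts maximality, so the graph is complete.

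\subsubsection{The exceptions}
For the complete graph put $y_i=\rho_i$ and $\sigma=\sum_iy_i$, so that $\theta_i=y_i/(1+\sigma)$. For the star with center $1$, put $y_1=r_1$, $y_i=-\ln(1+\rho_i)$ for $i>1$, and again $\sigma=\sum_iy_i$. Then
\[
\theta_1=\frac{e^\sigma}{1+e^\sigma},\qquad\theta_i=(1-\theta_1)\frac{\rho_i}{1+\rho_i}\quad(i>1).
\]
In both cases $y$ ranges over an open box, and $(\theta_i,r_i)$ and $(\sigma,y_i)$ are smooth functions of each other. A passive gradient thus means that $\partial u/\partial y_i=f_i(\sigma,y_i)$ for all $i$.

By symmetry, all $\partial_\sigma f_i$ equal one function $h$. It does not change when two coordinates of $y$ are varied with their sum fixed, as one sees by using a third index $i$. The level sets of $\sigma$ are convex, so $h=h(\sigma)$. If $F''=h$, then $u-F(\sigma)$ has vanishing mixed derivatives in $y$. Since $\sigma$ and $s$ determine each other, Theorem \ref{thm:passive}(ii) follows. \qedbox

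\subsection{Radius-$k$ rules}

For a configuration $\sigma$ on $N_i$, let $\phi_i(\sigma)$ be the derivative of $g_i$ with respect to $\pi_{N_i}(\sigma)$. We regard $\phi_i$ as a function of the state. By \eqref{eq:cov},
\begin{equation}\label{eq:phi}
\partial_vg_i=\Cov_\pi(\phi_i,x_v)\qquad\text{for }v\notin N_i .
\end{equation}
It suffices to find $\kappa$ such that $\partial_vg_i=\kappa C_{iv}$ for all pairs farther apart than the stated distance. Indeed, $f=u-\kappa\ln Z$ is the sum over all $S$ of
\[
c_S(r_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(r_{S'},0),
\]
and $c_S=0$ if $S$ contains distinct $i,v$ with $\partial_i\partial_vf\equiv0$.

\subsubsection{All networks}
Fix a network, its parameters, a class $i$ and a class $v\notin N_i$. Let $\bar x$ be the largest possible value of $x_v$, and fix $l\in\{1,\dots,\bar x\}$.

We attach a CSMA path with nodes $0,\dots,k+1$, states $y_0,\dots,y_{k+1}$ and one fixed label. Node $0$ has load $\eta$, and the others have load $1$. We also add a link of capacity $\bar x$, on which $v$ needs one unit and node $0$ needs $\bar x-l+1$ units. Node $0$ can then be active only if $x_v<l$. This does not change the view of $i$, and it turns a CSMA network into a CSMA network. The neighborhood of the end node $j=k+1$ is $\{1,\dots,k+1\}$, and its view does not depend on the original network.

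Let $\nu$ be the uniform law on the independent sets of the path $1,\dots,k+1$. Put $I=\mathbf 1[x_v<l]$ and $J=1-y_1$. After summing out $y_0$, the new stationary law is proportional to $\pi(x)\nu(y)(1+\eta IJ)$. For functions $f(x)$ and $f'(y)$, expanding after centering them under $\pi$ and $\nu$ shows that their new covariance is
\begin{equation}\label{eq:weak}
\frac{\eta\,\Cov_\pi(f,I)\,\Cov_\nu(f',J)}{(1+\eta\,\E_\pi I\,\E_\nu J)^2}.
\end{equation}

Apply \eqref{eq:phi} and \eqref{eq:weak} to both sides of $\partial_jg_i=\partial_ig_j$ in the new network. Cancel the common factor and let $\eta\to0$. Since the derivatives of the rule are continuous,
\[
\Cov_\pi(\phi_i,I)\,\Cov_\nu(y_j,J)=\Cov_\pi(x_i,I)\,\Cov_\nu(\phi_j,J),
\]
where $\phi_j$ is evaluated at the law $\nu$ and unit loads. Now $\Cov_\nu(y_j,J)\ne0$, by \eqref{eq:path} if $k\ge1$ and trivially if $k=0$. The ratio
\[
\kappa=\Cov_\nu(\phi_j,J)/\Cov_\nu(y_j,J)
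\]
depends only on the rule, and $\Cov_\pi(\phi_i-\kappa x_i,I)=0$. Summing over $l$ gives $\Cov_\pi(\phi_i-\kappa x_i,x_v)=0$. By \eqref{eq:phi}, this proves Theorem \ref{thm:radius}(i).

\subsubsection{A fixed tree}
Suppose that a node $p$ separates $v$ from the other nodes on which $f$ depends. Since $x_p$ is binary, the Markov property gives
\begin{equation}\label{eq:markov}
\Cov_\pi(f,x_v)=\Cov_\pi(f,x_p)\,C_{pv}/C_{pp}.
\end{equation}
In particular, no entry of $C$ vanishes.

Call $i,j$ \emph{far} if their distance is at least $2k+3$. On the path between them, let $p$ be at distance $k$ from $i$, and $p'$ at distance $k$ from $j$. Let $V$ be the set of nodes outside $N_i$ that are reached from $i$ through $p$. Define $V'$ likewise for $j$ and $p'$. Together, $V$ and $V'$ cover the tree.

By \eqref{eq:phi} and \eqref{eq:markov}, for all $v\in V$,
\begin{equation}\label{eq:tree}
\partial_vg_i=h\,C_{iv},\qquad h=\Cov_\pi(\phi_i,x_p)/C_{ip}.
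\end{equation}
The function $h$ is determined by $(\pi_{N_i},r_{N_i})$, and hence by $\theta_p$ and the parameters outside $V$. Since $h=\partial_i\partial_ju/C_{ij}$, it is equally determined by $\theta_{p'}$ and the parameters outside $V'$.

Take adjacent nodes $v,v'$ strictly between $p$ and $p'$, with $v$ nearer to $p$. Both lie in $V\cap V'$. By \eqref{eq:markov}, the Jacobian determinant of $(\theta_p,\theta_{p'})$ with respect to $(r_v,r_{v'})$ is
\[
C_{pv}C_{p'v'}\Bigl(1-\frac{C_{vv'}^2}{C_{vv}C_{v'v'}}\Bigr)\ne0 .
\]
Thus $\theta_p$ and $\theta_{p'}$ can be varied independently through $r_v$ and $r_{v'}$, and $h$ is locally independent of each of them. It follows that $h$ depends on neither $r_V$ nor $r_{V'}$, so it is a constant $\kappa_{ij}$. By \eqref{eq:tree}, this constant does not change if one end of the pair is kept and the other is moved to a far node reached by the same first $k$ steps.

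Finally, let $q,q'$ be the ends of a longest path, and let $o$ be its midpoint. Take a far pair with $j$ at least as distant from $o$ as $i$. More than the first $k$ steps from $j$ to $i$ lead toward $o$. Name the ends so that the path from $j$ to $q$ passes through $o$. Then $j,q$ are far and $\kappa_{ij}=\kappa_{jq}$. The paths from $q$ to $j$ and to $q'$ agree up to $o$, so $\kappa_{jq}=\kappa_{qq'}$. All the constants coincide, which proves Theorem \ref{thm:radius}(ii). \qedbox

\subsection{Probing rules}

The output of a probing rule is a continuously differentiable function $g_i(r,\theta,C)$. By induction over the probes, it has the following \emph{locality property}: it involves only the data of the connected component of $i$ in the graph of nonzero entries of $C$.

As $b$ is arbitrary, every positive law on $\{0,1\}^d$ occurs at every $r$. We have $C_{ii}=\theta_i(1-\theta_i)$, and we treat $\theta$ and the $C_{pq}$ with $p<q$ as coordinates. They range over an open set. For each $\theta\in(0,1)^d$, the possible off-diagonal entries form a convex open set containing $0$.

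Let $S_{pqj}=\partial_jC_{pq}$ be the third central moments. Those with a repeated index are determined by $S_{ppq}=(1-2\theta_p)C_{pq}$. Those with distinct indices can be varied independently while $\theta$ and $C$ stay fixed, because the moments $\E\prod_{p\in P}x_p$, $P\ne\emptyset$, are affine coordinates on the simplex. In a given network,
\[
\partial_jg_i=\frac{\partial g_i}{\partial r_j}+\sum_pC_{pj}\frac{\partial g_i}{\partial\theta_p}+\sum_{p<q}S_{pqj}\frac{\partial g_i}{\partial C_{pq}},
\]
where the derivatives on the right treat $r$, $\theta$ and $C$ as independent.

We compare coefficients in $\partial_jg_i=\partial_ig_j$. For distinct $i,j,p,q$, the coefficient of $S_{pqj}$ gives $\partial g_i/\partial C_{pq}=0$. For distinct $i,j,l$, the coefficient of $S_{ijl}$ shows that
\[
W_l=\partial g_i/\partial C_{il}
\]
is the same for all $i\ne l$. Given $p$ and $q$, we may choose $i\notin\{p,q,l\}$ since $d\ge4$, so $W_l$ does not depend on $C_{pq}$. Hence
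\[
g_i=g_i(r,\theta,0)+\sum_{l\ne i}C_{il}W_l(r,\theta).
\]
Each $W_l$ is a difference quotient of $g_i$ and is therefore continuously differentiable.

We now use the locality property. When $C$ is diagonal, it shows that $g_i(r,\theta,0)$ depends only on $(\theta_i,r_i)$. When $C_{il}$ is the only nonzero off-diagonal pair, it shows that $W_l$ depends only on the data of $i$ and $l$. Using two different $i$ gives $W_l=W_l(\theta_l,r_l)$. After absorbing the diagonal term into a function $z_i$, we have
\[
g_i=z_i(\theta_i,r_i)+\sum_lC_{il}W_l(\theta_l,r_l).
\]
For $j\ne i$ it follows that
\begin{align*}
\partial_jg_i={}&C_{ij}(\partial_\theta z_i+\partial_rW_j)\\
&+\sum_l\bigl(S_{ijl}W_l+C_{il}C_{lj}\,\partial_\theta W_l\bigr).
\end{align*}
The sum is symmetric in $i$ and $j$. Taking $C_{ij}\ne0$, we find
\[
\partial_\theta z_i-\partial_rW_i=\partial_\theta z_j-\partial_rW_j .
\]
The two sides depend on different variables, so they equal a constant $\kappa$. The form $W_i\,d\theta+(z_i-\kappa\theta)\,dr$ is then closed on $(0,1)\times\real$, and equals $dU_i$ for some $U_i$. This is \eqref{eq:grad}, and Theorem \ref{thm:probe} is proved. \qedbox

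\section{Convergence proof}\label{sec:conv}

Let $\cF^{[n]}$ be the history up to time $t^{[n]}$, and let $E^{[n]}=\hat G^{[n]}-\nabla u(R^{[n-1]})$. The letter $K$ denotes changing constants with the dependence allowed in Theorem \ref{thm:conv}(ii). We first derive the theorem from two lemmas, proved in Appendix \ref{app:lip} and \S\ref{sec:eval} respectively.

\begin{lemma}\label{lem:lip}
On $\cR$ we have $\sum_j|C_{ij}|\le M/\delta$ for all $i$, and $\|\nabla^2u\|_2\le L$ for some $L=L(M,\delta)$.
\end{lemma}

\begin{lemma}\label{lem:err}
With $e^{[n]}=K(m^{[n]})^2/T^{[n]}$, for all $i$ and $n$,
\[
\bigl|\E[E_i^{[n]}|\cF^{[n-1]}]\bigr|\le e^{[n]},\qquad\E[(E_i^{[n]})^2|\cF^{[n-1]}]\le e^{[n]} .
\]
\end{lemma}

\subsection{Conditions for convergence}

\subsubsection{Convergence with probability one}
By Lemma \ref{lem:err} and the assumptions in (i), $\sum_na^{[n]}\|E^{[n]}\|^2<\infty$ with probability one. Fix such a sample path, and let $H^{[n]}=R^{[n]}-R^{[n-1]}$. Truncation is a Euclidean projection, so $\langle\hat G^{[n]},H^{[n]}\rangle\le-\|H^{[n]}\|^2/a^{[n]}$. Once $La^{[n]}\le1/2$, Taylor's formula gives
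\[
u(R^{[n]})-u(R^{[n-1]})\le-\frac{\|H^{[n]}\|^2}{2a^{[n]}}+a^{[n]}\|E^{[n]}\|^2 .
\]
As $u$ is bounded on $\cR$, the values $u(R^{[n]})$ converge and $\sum_n\|H^{[n]}\|^2/a^{[n]}<\infty$.

Define the Lipschitz function $\psi(r)=\|r-[r-\nabla u(r)]^\cR\|$. For $a^{[n]}\le1$, a componentwise comparison gives
\[
a^{[n]}\psi(R^{[n-1]})\le\|H^{[n]}\|+a^{[n]}\|E^{[n]}\| .
\]
Hence $\sum_na^{[n]}\psi(R^{[n-1]})^2<\infty$, and $\liminf_n\psi(R^{[n]})=0$.

Fix $\eta>0$. The steps that start from a point with $\psi\ge\eta$ have summable $a^{[n]}$, and so have finite total length by the Cauchy--Schwarz inequality. Each passage from $\psi\ge2\eta$ to $\psi<\eta$ uses at least a fixed positive amount of this length. There are thus finitely many passages, and $\psi(R^{[n]})\to0$. For convex $u$, stationary points are minimizers. This proves part (i).

\subsubsection{Rate of convergence}
Put
\[
V=R^{[n-1]}-\ropt-a^{[n]}\bigl(\nabla u(R^{[n-1]})-\nabla u(\ropt)\bigr).
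\]
Since $\ropt=[\ropt-a^{[n]}\nabla u(\ropt)]^\cR$ and truncation is nonexpansive, $\|R^{[n]}-\ropt\|\le\|V-a^{[n]}E^{[n]}\|$. Once $L^2a^{[n]}\le\alpha/2$, strong convexity gives
\[
\|V\|^2\le(1-\tfrac32\alpha a^{[n]})\|R^{[n-1]}-\ropt\|^2 .
\]
By Lemma \ref{lem:err}, the conditional expectation of the cross term $-2a^{[n]}\langle V,E^{[n]}\rangle$ is at most
\[
\tfrac12\alpha a^{[n]}\|V\|^2+2d\,a^{[n]}(e^{[n]})^2/\alpha .
\]
Thus $D^{[n]}=\E\|R^{[n]}-\ropt\|^2/d$ satisfies
\begin{align*}
D^{[n]}&\le(1-\alpha a^{[n]})D^{[n-1]}+\frac{2a^{[n]}(e^{[n]})^2}{\alpha}+(a^{[n]})^2e^{[n]}\\
&\le(1-4/n)D^{[n-1]}+K(m^{[n]})^2/n^4
\end{align*}
for all $n$ beyond a constant. Before that, $D^{[n]}$ is bounded by the square of the longest side of $\cR$. Multiply by $n^4$, use $n^4(1-4/n)\le(n-1)^4$ and sum. This gives $D^{[n]}\le K(m^{[n]})^2/n^3$. As $t^{[n]}$ is of order $n^3$, part (ii) follows.

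\subsection{Evaluating the conditions}\label{sec:eval}

We now prove Lemma \ref{lem:err}, working conditionally on $\cF^{[n-1]}$. Let $\xi$ be the average of $A_i-\theta_i$ over an interval of length $\tau$, at fixed parameters and from any initial state. By (B) and the Markov property,
\begin{equation}\label{eq:avg}
|\E\xi|\le M/\tau,\qquad\E\xi^2\le4M^2/\tau .
\end{equation}
For the second bound, write $\xi^2$ as twice an integral over ordered pairs of times, condition at the earlier time, and use $|A_i-\theta_i|\le2M$. By \eqref{eq:grad}, $E_i^{[n]}$ is the sum of the three errors treated below.

\subsubsection{Error in the first half}
By \eqref{eq:avg} and Taylor's formula, substituting $\hat\theta_j$ for $\theta_j$ in $\partial_\theta U_j$, or in $\kappa\theta_j+\partial_rU_j$, causes an error whose mean and second moment are at most $K/T$ in absolute value. The same then holds for $(C(\hat w-w))_i$, by Lemma \ref{lem:lip} and Minkowski's inequality. It remains to compare $\hat y_i$ with $(C\hat w)_i$, and for this we also condition on the first half of the period.

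\subsubsection{Interpolation error}
Riesz's formula \cite{Riesz14} states that $\sum_lp_l=1$ and that every trigonometric polynomial $P$ of degree at most $m$ satisfies
\begin{equation}\label{eq:riesz}
P'(0)=m\sum_{l=1}^{2m}(-1)^{l+1}p_lP(\varphi_l).
\end{equation}
Let $f(\varphi)=\theta_i(r+\varepsilon\hat w\sin\varphi)$, so that $f'(0)=\varepsilon(C\hat w)_i$. On the strip $|\mathrm{Im}\,\varphi|\le1$ we have $|\sin\varphi|<2$. By (A), $f$ is holomorphic and bounded by $M$ there. Its Fourier coefficient of order $q$ is therefore at most $Me^{-|q|}$ in modulus. Applying \eqref{eq:riesz} to the terms with $|q|\le m$ and bounding the rest gives
\[
\Bigl|(C\hat w)_i-\frac m\varepsilon\sum_l(-1)^{l+1}p_lf(\varphi_l)\Bigr|\le Kme^{-m}\le\frac{Km}T .
\]

\subsubsection{Error in the second half}
What remains is $(m/\varepsilon)\sum_l(-1)^{l+1}\zeta_l$, where $\zeta_l=p_l(\hat\theta_{i,l}-f(\varphi_l))$. Condition on the past at the start of interval $l$, and use \eqref{eq:avg} with $\tau=p_lT$. Then $\zeta_l$ has mean at most $M/T$ in absolute value, and second moment at most $4M^2p_l/T$.

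The conditional means contribute at most $2m^2M/(\varepsilon T)$ in total. The centered terms are martingale differences, so their contribution has mean zero and second moment at most $4m^2M^2/(\varepsilon^2T)$. Since $m^2\le KT$, adding the three errors proves Lemma \ref{lem:err}, and with it Theorem \ref{thm:conv}. \qedbox

\section{Conclusions}

We have identified the objectives for which the online gradient method in product-form networks can be distributed. Passive measurements essentially allow only the log-likelihood function with local costs. Linear responses add exactly the sums of individual performance measures, and these can be optimized without messages at nearly the best possible rate.

The characterizations concern smooth rules based on stationary measurements. They do not cover agents that encode messages in their activity patterns, or that use higher-order responses. The latter reveal higher cumulants and may give access to objectives that involve variances. It also remains to determine which fixed graphs, besides rings, carry exceptional radius-$k$ rules, and whether the logarithms in Theorem \ref{thm:conv}(ii) can be removed.

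\appendix

\subsection{Proof of Lemma \ref{lem:csma}}\label{app:csma}

Both arguments are standard; see \cite{PR19} for sharper zero-free regions. Choose $\delta>0$ with $\delta+\lambda'\le1$, where $\lambda'=\lambda e^\delta$. The complex loads in (A) satisfy $|\rho_i|\le\lambda'/\Delta$ and $|\arg\rho_i|\le\delta$.

For an induced subgraph $H$ and a node $i\in H$, let $Y_{H,i}$ be the total weight of the independent sets of $H$ that contain $i$, divided by $Z_{H-i}$. We show by induction on $|H|$ that $Z_H\ne0$, $|Y_{H,i}|\le\lambda'/\Delta$ and $|\arg Y_{H,i}|\le1$. Deleting $i$ and then its neighbors one at a time gives
\[
Y_{H,i}=\rho_i\prod_s(1+Y_s)^{-1},
\]
with at most $\Delta$ ratios $Y_s$ that belong to smaller subgraphs. These have nonnegative real part, so $|1+Y_s|\ge1$ and $|\arg(1+Y_s)|\le|Y_s|\le\lambda'/\Delta$. The bounds on $Y_{H,i}$ follow, and $Z_H=Z_{H-i}(1+Y_{H,i})\ne0$. For the whole graph, $\theta_i=Y/(1+Y)$ has modulus at most one. This proves (A).

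For (B), run two copies with the same activation and deactivation clocks, one of them in equilibrium. Let $q_i(t)$ be the probability that they differ at node $i$. A deactivation at $i$ removes a difference. An activation attempt can create one only if the copies differ at a neighbor. Hence $q_i'\le-q_i+\rho_i\sum_{j\sim i}q_j$, so that $\max_iq_i(t)\le e^{-(1-\lambda')t}$. The integral in (B) is at most $1/\delta$. \qedbox

\subsection{Proof of Lemma \ref{lem:lip}}\label{app:lip}

Let $f$ be holomorphic and bounded by $M'$ on a polydisc of radius $\delta'$ around a point. Cauchy's estimate, applied in the direction whose phases align the partial derivatives, gives $\sum_j|\partial_jf|\le M'/\delta'$ at that point. Taking $f=\theta_i$ yields the first claim.

The same estimate shows that, for fixed $w$ with $\|w\|_\infty\le M$, the function $\sum_lw_l\partial_l\theta_i$ is bounded by $2M^2/\delta$ on the polydisc of radius $\delta/2$ around $r\in\cR$. A second application gives $\sum_j|\sum_lw_l\partial_jC_{il}|\le4M^2/\delta^2$. Differentiating \eqref{eq:grad},
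\begin{align*}
\partial_i\partial_ju={}&C_{ij}\bigl(\kappa+\partial_\theta\partial_rU_i+\partial_\theta\partial_rU_j\bigr)+\mathbf 1[i=j]\,\partial_r^2U_i\\
&+\sum_lw_l\partial_jC_{il}+\sum_lC_{il}C_{lj}\,\partial_\theta^2U_l .
\end{align*}
Every absolute row sum of this symmetric matrix is thus bounded in terms of $M$ and $\delta$, and so is its spectral norm. \qedbox

\end{document}
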